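\documentclass[conference,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}

\title{The Asymptotically Optimal Trade-off Between Freshness and Truth in Poisson Gossip Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $n$ users that track a source through age-based gossip. Each packet sent by a user mutates into misinformation with probability $p$, and truth prevails between copies of the same version. We find the asymptotically exact trade-off between version age and misinformation over all networks with time-invariant Poisson rates in which the source transmits at total rate at most $\lambda_s$ and each user at total rate at most $\lambda$. Versions are created at rate $\lambda_e$. Fix these rates and $p\in(0,1)$, allow an average version age $x=o(n)$, and put $a=\lambda x/(\lambda_e\ln(n/x))$ and $\theta=p/(1-p)$. As $n\to\infty$, the largest possible fraction of truthful users is $(a-1)/(e\theta)$ for $1<a\le1+\theta$, and $e^{-\theta/(a-1)}$ for $a\ge1+\theta$. Disjoint cliques attain it. In particular, every such network with asymptotically minimal version age misinforms almost all of its users, and misinformation can be made to vanish if and only if $x/\ln n\to\infty$. The converse needs no symmetry, degree or expansion assumption. We also find the optimal trade-off when $\lambda$ is proportional to $\ln n$ and every user must meet the same constant age bound.
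\end{abstract}

\section{Introduction}\label{sec:intro}

In this work, we determine how much freshness a gossip network has to give up in order to keep its users correctly informed. We use the mutation model of Kaswan and Ulukus \cite{KU}. New versions appear at a source at rate $\lambda_e$. The source pushes its current version to a set of users $\N=\{1,\ldots,n\}$ with a rate budget $\lambda_s$, and each user relays its stored packet with a rate budget $\lambda$. Packets sent by the source are accurate, while a packet relayed by a user turns into misinformation with probability $p$. A user always keeps the newest version it has seen. If it sees a true and a false copy of that version, it keeps the true one.

Two quantities describe the performance of such a network. The first is the average version age $\bar x$, the number of versions by which a user trails the source. The second is the expected fraction $F$ of users that hold the truth. Each is easy to make good on its own. Without gossip, $F=1$ and $\bar x$ is linear in $n$, while in the fully connected network $\bar x$ is logarithmic \cite{Yates}. A designer, such as a vendor that distributes software through its customers, can choose any topology in between and can divide the rate budgets in any way. We ask which pairs $(\bar x,F)$ this freedom allows.

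Without mutation, the effect of topology on version age has been studied for fully connected networks \cite{Yates}, rings and clustered networks \cite{BBU}, grids \cite{SU} and general graphs \cite{MM}; see the survey \cite{survey}. Accuracy has also been studied in models where packets do not change in transit. In \cite{KUrel}, users accept older packets in order to favor a reliable source over an unreliable one. In \cite{TBG}, a packet is accurate when it agrees with the present state of a Markov source.

The works closest to ours are \cite{KU,MSU,MM}. In \cite{KU}, a stochastic hybrid system gives a recursion for $F$ in the fully connected network. Its evaluation shows that misinformation is worst at moderate gossip rates, and suggests that it grows with $n$. In \cite{MM}, time reversal identifies the age in any network with a first passage time, and we start from this idea. In \cite{MSU}, the same idea is applied to a variant in which a false copy is never corrected, on the complete graph and the ring. The authors of \cite{MSU} leave open a percolation analysis of the model of \cite{KU}, where copies of a version interact. To our knowledge, no earlier work bounds the pair $(\bar x,F)$ over all topologies.

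We find the boundary of the achievable pairs for large $n$, over all time-invariant choices of Poisson rates within the budgets. Fix $p\in(0,1)$, $\lambda_e$, $\lambda_s$ and $\lambda$, and require $\bar x\le x$, where $x=o(n)$. Define
\begin{align}\label{eq:f}
\theta=\frac{p}{1-p},\qquad a=\frac{\lambda x}{\lambda_e\ln(n/x)},\qquad
f(a)=\begin{cases}\dfrac{a-1}{e\theta}, & 1\le a\le 1+\theta,\\[2mm] e^{-\theta/(a-1)}, & a\ge1+\theta.\end{cases}
\end{align}
Theorem~\ref{thm:main} shows that, for $a$ bounded below by a constant larger than $1$, the least possible fraction of misinformed users is $(1+o(1))(1-f(a))$. The smallest feasible age corresponds to $a\to1$, and there every network has $F\to0$. At the other end, for $\ln n\ll x\ll n$, the least misinformed fraction is
\begin{align}\label{eq:law}
(1+o(1))\,\frac{p}{1-p}\cdot\frac{\lambda_e}{\lambda}\cdot\frac{\ln(n/x)}{x}.
\end{align}
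Theorem~\ref{thm:fast} gives the corresponding result when $\lambda=\beta\ln n$ and a constant age bound is imposed on every user.

The optimal networks are simple, and most of the work goes into the converse. A packet needs time about $(\ln n)/\lambda$ to reach a typical user, and a true copy needs $1+\theta$ times as long. A network could hide this lag if it delivered new versions at regular intervals, or if its random delays let the truth catch up more often. We prove that no arrangement of Poisson links does better in this respect than a single memoryless wait. The main step is an inequality, valid in every finite network, for the probability that a first passage time survives a random thinning of the transmissions (Lemma~\ref{lem:key}). Its proof uses a correlation inequality from \cite{BK,BHK}.

\section{System Model and Percolation Characterization}\label{sec:model}

The source is node $0$, and its version number increases at the points of a Poisson process of rate $\lambda_e$. Node $u\in\{0\}\cup\N$ sends its packet to user $v\neq u$ at the points of a Poisson process of constant rate $\lambda_{uv}\ge0$. All these processes are independent. We call the network \emph{admissible} if every user can be reached from the source along links of positive rate, and
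\begin{align}\label{eq:budget}
\sum_{v\in\N}\lambda_{0v}\le\lambda_s,\qquad \sum_{v\in\N\setminus\{u\}}\lambda_{uv}\le\lambda\quad\text{for all }u\in\N.
\end{align}
The network of \cite{KU} has $\lambda_{0v}=\lambda_s/n$ and $\lambda_{uv}=\lambda/(n-1)$.

Let $V_i(t)$ be the version at node $i$ and $X_i(t)=V_0(t)-V_i(t)$ its version age. Let $T_i(t)$ be $1$ if the packet at $i$ is true and $0$ otherwise. Initially all nodes hold a true copy of the same version. Source transmissions are \emph{honest}, and each user transmission is honest with probability $q=1-p\in(0,1)$, independently of everything else. A transmission from $u$ delivers $(V_u,T_u)$ if it is honest and $(V_u,0)$ if it is not. The receiver keeps the lexicographically larger of its own pair and the delivered pair. This is the reset protocol of \cite{KU}. We write
\begin{align*}
x_i=\lim_{t\to\infty}\E[X_i(t)],\quad F_i=\lim_{t\to\infty}\E[T_i(t)],\quad \bar x=\frac1n\sum_{i\in\N}x_i,\quad F=\frac1n\sum_{i\in\N}F_i .
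\end{align*}
Note that $\theta=p/q$ and $1+\theta=1/q$.

It is convenient to regard the creation of a version as an honest transmission from an extra vertex $\star$ to the source, with $\lambda_{\star0}=\lambda_e$. We measure time backward from the moment of observation. The transmissions then form a Poisson process $\omega$ of points $(u,v,s,h)$, where $u$ is the sender, $v$ is the receiver, $s>0$ is the backward time, and $h=1$ indicates honesty. For $r\ge0$, the shifted configuration $\omega^{(r)}$ is obtained by deleting the points with $s\le r$ and subtracting $r$ from the remaining times.

A \emph{route} from $(v_0,r)$ is a sequence of points $(v_j,v_{j-1},s_j,h_j)$, $j=1,\ldots,k$, with $r<s_1<\cdots<s_k$. It \emph{reaches} $v_k$ at time $s_k$, and it is honest if all its points are. Fix a user $i$. Let $\Delta$ and $Z$ be the first times at which a route from $(i,0)$ reaches $0$ and $\star$, respectively. Let $\hat\Delta\ge\Delta$ and $\hat Z\ge Z$ be the same times for honest routes. All four have finite means. The difference $Z-\Delta$ is exponential with rate $\lambda_e$ and independent of $\Delta$, and the same holds for $\hat Z-\hat\Delta$ and $\hat\Delta$. The first identity below is from \cite{MM}.

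\begin{lemma}\label{lem:dual}
In every admissible network, $x_i=\lambda_e\E\Delta=\lambda_e\E Z-1$ and $F_i=\PP(Z=\hat Z)$.
\end{lemma}
\begin{proof}
Let $\hat V_v\le V_v$ be the version that $v$ would hold if all dishonest transmissions were deleted. We claim that $T_v=1$ exactly when $\hat V_v=V_v$. This holds initially, and it always holds at the source. Suppose it holds just before a transmission from $u$ to $v$. Afterwards $\hat V_v=V_v$ if and only if, beforehand, either $\hat V_v=V_v\ge V_u$, or the transmission is honest and $\hat V_u=V_u\ge V_v$. These are exactly the cases in which the protocol leaves $v$ with a true packet, which proves the claim.

Observe the network at time $t$. If $\hat Z<t$, then $V_i(t)$ and $\hat V_i(t)$ are the versions created at times $t-Z$ and $t-\hat Z$. Also, $X_i(t)$ is the number of points on the link $(\star,0)$ with backward time less than $\min\{\Delta,t\}$, and these points are independent of $\Delta$. Letting $t\to\infty$ finishes the proof.
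\end{proof}

We use three standard tools. The Harris inequality says that two nonnegative decreasing functions of a Poisson process are positively correlated; hence an increasing and a decreasing event are negatively correlated \cite[Ch.~20]{LP}. The Mecke formula says that $\E\sum_{y\in\omega}g(y,\omega\setminus\{y\})=\int\E g(y,\omega)\,\nu(dy)$ for $g\ge0$, where $\nu$ is the intensity of $\omega$, and likewise for tuples of distinct points \cite[Ch.~4]{LP}. The four functions theorem \cite{AD}, in the case we need, says that if $g_1,\ldots,g_4\ge0$ on $\{0,1\}$ satisfy $g_1(y)g_2(y')\le g_3(y\vee y')g_4(y\wedge y')$ for all $y,y'$, then $(\sum g_1)(\sum g_2)\le(\sum g_3)(\sum g_4)$.

\section{Misinformation and Version Age Derivations}\label{sec:deriv}

All results in this section hold for finite $n$. Until Section~\ref{sec:clique}, the network is an arbitrary admissible one and $i$ is an arbitrary user.

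\subsection{Conditioning on a Large Age}

Fix a target $z\in\{0,\star\}$. For a set $A$ of vertices, let $B^A_s$ consist of $A$ and all vertices reached by time $s$ by routes from $(v,0)$, $v\in A$. This is a Markov chain in $s$. Write $B_s=B_s^{\{i\}}$ and $S_A(t)=\PP(z\notin B_t^A)$. The next lemma is a continuous-time form of an inequality of van den Berg and Kahn \cite{BK}, extended to directed percolation in \cite[Sec.~3]{BHK}. We include a short proof.

\begin{lemma}\label{lem:lsm}
For all $A,A'$ and $t\ge0$, we have $S_A(t)S_{A'}(t)\le S_{A\cup A'}(t)S_{A\cap A'}(t)$.
\end{lemma}
\begin{proof}
Let $\mathcal D$ be the class of nonnegative decreasing set functions $\psi$ with $\psi(A)\psi(A')\le\psi(A\cup A')\psi(A\cap A')$. It is closed under limits and contains $\one\{z\notin A\}$. Running only the link $(u,v)$ for time $\delta$ maps $\psi$ to
\begin{align*}
\tilde\psi(A)=\sum_{y\in\{0,1\}}\pi_A(y)\psi(A^y),\qquad \pi_A(1)=1-\pi_A(0)=(1-e^{-\lambda_{uv}\delta})\one\{v\in A\},
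\end{align*}
where $A^0=A$ and $A^1=A\cup\{u\}$. Let $\psi\in\mathcal D$. Then $\tilde\psi$ is decreasing, and
\begin{align*}
\pi_A(y)\pi_{A'}(y')&\le\pi_{A\cup A'}(y\vee y')\,\pi_{A\cap A'}(y\wedge y'),\\
\psi(A^y)\,\psi((A')^{y'})&\le\psi\big((A\cup A')^{y\vee y'}\big)\,\psi\big((A\cap A')^{y\wedge y'}\big).
\end{align*}
In the first line, either equality holds or the left side is zero. The second line uses $A^y\cap(A')^{y'}\supseteq(A\cap A')^{y\wedge y'}$. The four functions theorem now gives $\tilde\psi\in\mathcal D$. The generator of the chain is the sum of the generators of the single links. By the Lie product formula for matrices, its semigroup also preserves $\mathcal D$.
\end{proof}

Let $\K$ be the set of points of $\omega$ that lie on a route from $(i,0)$. Let $\K_t$ have the law of $\K$ conditioned on $z\notin B_t$. The next lemma says that, under this conditioning, the later part of $\K$ is stochastically richer than the earlier part.

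\begin{lemma}\label{lem:shift}
Let $t,t',\delta\ge0$ with $t'\le t+\delta$. There is a coupling in which $\K_{t'}^{(\delta)}\supseteq\K_t$. Moreover, $\E[\Delta-t\mid\Delta>t]$ is nonincreasing in $t\ge0$.
\end{lemma}
\begin{proof}
Put $\kappa_u(A,t)=S_{A\cup\{u\}}(t)/S_A(t)\in[0,1]$ if $t\ge0$ and $z\notin A$, and put $\kappa_u(A,t)=1$ if $t<0$. We only consider pairs $(A,t)$ of these two kinds. Let $\Pi$ be a copy of $\omega$ whose points carry independent uniform labels in $(0,1)$. Start with $B=A$ and scan $\Pi$ in order of increasing time. Accept $(u,v,s,h)$ if $v\in B$ and its label is at most $\kappa_u(B,t-s)$, and in that case add $u$ to $B$. Let $\Gamma(A,t,\Pi)$ be the set of accepted points. These are the rates of the Doob transform of the chain. Thus, for $t\ge0$, $\Gamma(A,t,\Pi)$ has the law of the set of points on routes from $A$, conditioned on $z\notin B^A_t$.

By Lemma~\ref{lem:lsm}, $\kappa_u(A,t)$ is nondecreasing in $A$. Induction over the points of $\Pi$ shows that $\Gamma(A,t,\Pi)$ is nondecreasing in $A$. Consequently, for $z\notin A$,
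\begin{align*}
-\frac{\partial}{\partial t}\ln S_A(t)=\E\Big[\sum_{v\in B_t^A}\lambda_{zv}\;\Big|\;z\notin B_t^A\Big]
\end{align*}
is nondecreasing in $A$, where absent links have rate zero. Hence $\kappa_u(A,t)$ is nonincreasing in $t$ for $u\ne z$. This also holds for $u=z$, since $\kappa_z(A,t)=0$ for $t\ge0$. A second induction over the points shows that $\Gamma(A,t,\Pi)\subseteq\Gamma(A',t'',\Pi)$ whenever $A\subseteq A'$ and $t''\le t$.

Let $A'\ni i$ be the set $B$ at time $\delta$ in the construction of $\Gamma(\{i\},t',\Pi)$. Then
\begin{align*}
\Gamma(\{i\},t',\Pi)^{(\delta)}=\Gamma(A',t'-\delta,\Pi^{(\delta)})\supseteq\Gamma(\{i\},t,\Pi^{(\delta)}).
\end{align*}
Since $\Pi^{(\delta)}$ has the law of $\Pi$, this is the required coupling.

For the last claim, take $z=0$ and $t'=t+\delta$. The coupling shows that $B_{t+\delta}$ given $\Delta>t+\delta$ stochastically contains $B_t$ given $\Delta>t$. By the Markov property, the expected remaining time to reach $0$ is a function of the current set, and this function is decreasing.
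\end{proof}

\subsection{An Upper Bound on the Probability of Truth}

\begin{lemma}\label{lem:key}
For every $c\ge0$,
\begin{align}\label{eq:key}
F_i\le\frac{\E(Z-c)^+}{\E(\hat Z-c)^+}+(1+x_i)\,\PP(\hat\Delta\le c).
\end{align}
\end{lemma}
\begin{proof}
Put $M=\E(\hat Z-c)^+>0$ and $\gamma=\PP(\hat\Delta\le c)$. Let $Y(r)$ be the first time at which an honest route from $(i,r)$ reaches $\star$. Then $Y$ is nondecreasing, $Y(0)=\hat Z$, and $Y(r)-r$ has the law of $\hat Z$. We restart the honest exploration at the random time $\sigma=(Z-c)^+$ and consider
\begin{align*}
R=(Y(\sigma)-\sigma-c)^+=(Y(\sigma)-\max\{Z,c\})^+.
\end{align*}
We will show that
\begin{align}
\E R&\le M,\label{eq:R1}\\
\E[R;\,Z\ne\hat Z]&\ge M-\E(Z-c)^+,\label{eq:R2}\\
\E[R;\,Z=\hat Z]&\ge M\big(F_i-(1+x_i)\gamma\big).\label{eq:R3}
\end{align}
Adding \eqref{eq:R2} and \eqref{eq:R3} and comparing with \eqref{eq:R1} gives \eqref{eq:key}.

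\emph{Proof of \eqref{eq:R1}.} In general $\sigma$ is not a stopping time, and we use Lemma~\ref{lem:shift} in place of the strong Markov property. Fix $\delta>0$ and let $g_k=(Y(k\delta)-k\delta-c)^+$, so that $\E g_k=M$. Every route from $(i,k\delta)$ is also a route from $(i,0)$. Thus $g_k$ is a decreasing function of $\K$, and $g_{k+1}(\K)=g_k(\K^{(\delta)})$. Lemma~\ref{lem:shift} with $z=\star$ and $t'=t=c+k\delta$ gives
\begin{align*}
\E[g_{k+1}-g_k;\,Z>c+k\delta]\le0.
\end{align*}
Let $J=\lceil\sigma/\delta\rceil$. Since $\{J>k\}=\{Z>c+k\delta\}$, summing over $0\le k<N$ gives $\E g_{\min\{J,N\}}\le M$. By Fatou's lemma, $\E g_J\le M$. As $Y$ is nondecreasing, $R\le g_J+\delta$. Now let $\delta\to0$.

\emph{Proof of \eqref{eq:R2}.} Since $Y(\sigma)\ge\hat Z\ge Z$, we have
\begin{align*}
R\ge(\hat Z-\max\{Z,c\})^+=(\hat Z-c)^+-(Z-c)^+.
\end{align*}
The right side vanishes when $Z=\hat Z$, and its mean is $M-\E(Z-c)^+$.

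\emph{Proof of \eqref{eq:R3}.} Let $E_t=\{\hat\Delta<t<Z\}$. We have $Z=\hat Z=t$ exactly when the link $(\star,0)$ has a point at time $t$ and $E_t$ holds after that point is removed. For $t>c$, let $G_t$ be the event that no honest route from $(i,t-c)$ reaches $0$ before time $t$. On $G_t$, adding a point on $(\star,0)$ at time $t$ does not change $Y(t-c)$. The Mecke formula therefore gives
\begin{align}\label{eq:mecke}
F_i=\lambda_e\int_0^\infty\PP(E_t)\,dt,\qquad
\E[R;\,Z=\hat Z]\ge\lambda_e\int_c^\infty\E\big[(Y(t-c)-t)^+;\,E_t\cap G_t\big]\,dt.
\end{align}

Fix $t>c$. As in \cite{BHK}, we condition on one cluster and apply the Harris inequality to the remaining points. Mark the source and set $\ell(0)=t$. Scan the honest points with times in $(0,t)$ in order of decreasing $s$, which is their physical order. Mark a user $v$ when it first receives such a point from a marked node, and let $\ell(v)$ be the time of that point. Set $\ell(v)=0$ if $v$ is never marked. Let $C$ be the set of points that caused a marking. An honest route from $(i,r)$ reaches $0$ before time $t$ if and only if $r<\ell(i)$. Hence the event
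\begin{align*}
H_t=\{\hat\Delta<t\}\cap G_t=\{0<\ell(i)\le t-c\}
\end{align*}
is determined by $C$.

A possible value of $C$ occurs exactly when its points belong to $\omega$ and there is no honest point $(u,v,s,1)$ with $v\in\N$ and $\ell(v)<s<\ell(u)$. By the Mecke formula for tuples, given $C$, the configuration $\omega\setminus C$ is a Poisson process with the original intensity restricted to the complement of this forbidden region.

On $H_t$, no honest route from $(i,t-c)$ uses a point of $C$, because it could then continue along $C$ and reach $0$ before time $t$. So $Y(t-c)$ can be computed from $\omega\setminus C$ alone. Given $C$, this configuration is stochastically contained in an unconditioned copy of $\omega$, and deleting points can only increase $Y$. Therefore $\E[(Y(t-c)-t)^+\mid C]\ge M$ on $H_t$. Given $C$, both $(Y(t-c)-t)^+$ and $\one\{Z>t\}$ are decreasing functions of $\omega\setminus C$. Since $E_t\cap G_t=H_t\cap\{Z>t\}$, the Harris inequality yields
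\begin{align}\label{eq:harris}
\E\big[(Y(t-c)-t)^+;\,E_t\cap G_t\big]\ge M\,\PP(E_t\cap G_t).
\end{align}

It remains to bound the part of $F_i$ that we have discarded. For $t>c$, the complement of $G_t$ is an increasing event of probability at most $\gamma$, so $\PP(E_t\setminus G_t)\le\gamma\PP(Z>t)$ by the Harris inequality. For $t\le c$, the same argument applied to $\{\hat\Delta<t\}$ gives $\PP(E_t)\le\gamma\PP(Z>t)$. Thus
\begin{align*}
\lambda_e\int_c^\infty\PP(E_t\cap G_t)\,dt\ge F_i-\gamma\lambda_e\E Z=F_i-(1+x_i)\gamma.
\end{align*}
Together with \eqref{eq:mecke} and \eqref{eq:harris}, this proves \eqref{eq:R3}.
\end{proof}

\subsection{The Effect of the Rate Budgets}

Let $\rho(s)=\sum_{v\in B_s\cap\N}\lambda_{0v}$ be the source rate into the users reached by time $s$. Let $\hat\rho(s)\le\rho(s)$ be the same quantity for honest routes. Both are nondecreasing in $s$ and depend only on the transmissions between users. Conditioning on those transmissions gives
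\begin{align}\label{eq:hazard}
\PP(\Delta>t)=\E\exp\Big(-\int_0^t\rho\Big),\qquad \PP(\hat\Delta>t)=\E\exp\Big(-\int_0^t\hat\rho\Big).
\end{align}
Honest transmissions between users have rates $q\lambda_{uv}$. Hence the process $(\hat\rho(s))_{s\ge0}$ has the law of $(\rho(qs))_{s\ge0}$.

\begin{lemma}\label{lem:lag}
Fix $d>0$ and let $\epsilon_i=\frac1q\E\int_0^d\rho$. Then
\begin{align}\label{eq:eps}
\sum_{i\in\N}\epsilon_i\le\frac{\lambda_s}{q\lambda}e^{\lambda d}.
\end{align}
Moreover, $\PP(\Delta>d)\ge e^{-\epsilon_i}$, $\PP(\hat\Delta>d/q)\ge e^{-\epsilon_i}$, and
\begin{align}\label{eq:lag}
\PP(\hat Z>t+\theta d)\ge e^{-\epsilon_i}\,\PP(Z>t)\qquad\text{for all real }t.
\end{align}
\end{lemma}
\begin{proof}
For a user $v$, the sum $\sum_i\PP(v\in B_s^{\{i\}})$ is the expected number of users that a rumor started at $v$ reaches in $s$ units of physical time. By \eqref{eq:budget}, a set of $k$ informed users grows at rate at most $k\lambda$, so this expectation is at most $e^{\lambda s}$. Multiplying by $\lambda_{0v}$, summing over $v$ and integrating gives \eqref{eq:eps}.

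The next two bounds follow from \eqref{eq:hazard} and Jensen's inequality, since $\E\int_0^d\rho=q\epsilon_i$ and $\E\int_0^{d/q}\hat\rho=\epsilon_i$. For $t\ge d$, monotonicity of $\rho$ gives
\begin{align*}
\int_0^{t+\theta d}\rho(qs)\,ds=\frac1q\int_0^d\rho+\int_0^{t-d}\rho(d+qs)\,ds\le\theta\int_0^d\rho+\int_0^t\rho .
\end{align*}
The last two integrals are increasing functions of $\omega$. By \eqref{eq:hazard} and the inequalities of Harris and Jensen, $\PP(\hat\Delta>t+\theta d)\ge e^{-\epsilon_i}\PP(\Delta>t)$. For $t<d$, the same bound follows from $\PP(\hat\Delta>d/q)\ge e^{-\epsilon_i}$. Adding an independent exponential variable of rate $\lambda_e$ to $\Delta$ and to $\hat\Delta$ gives \eqref{eq:lag}.
\end{proof}

To state the resulting bound, let $\xi_1,\xi_2$ be independent exponential variables of mean $1$. For $b\ge0$ and $w>0$, define
\begin{align*}
\Phi(b,w)=\frac{\E(w\xi_1+\xi_2-b)^+}{1+w},\qquad Q=Q(b,w)=\PP(w\xi_1+\xi_2>b).
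\end{align*}
Conditioning on $\xi_2$ and on $\xi_1$, respectively, gives
\begin{align}\label{eq:phi}
\Phi(b,w)=\frac{e^{-b}+wQ}{1+w}=\frac{we^{-b/w}+Q}{1+w},\qquad\text{so}\qquad \Phi(b,w)=\frac{w^2e^{-b/w}-e^{-b}}{w^2-1}\quad(w\ne1).
\end{align}
Since $Q\ge e^{-b}$ and $Q$ is nondecreasing in $w$, the first expression shows that $\Phi$ is nondecreasing in $w$ and that $\Phi\le Q$. Hence $\partial\Phi/\partial b=-Q/(1+w)\le-\Phi/(1+w)$. As $\Phi(0,w)=1$, we obtain
\begin{align}\label{eq:phibound}
\Phi(b,w)\le e^{-b/(1+w)}.
\end{align}

\begin{proposition}\label{prop:converse}
Fix $d>0$, let $\epsilon_i$ be as in Lemma~\ref{lem:lag}, and put $b=\theta\lambda_ed$ and $w_i=e^{\epsilon_i}x_i-\lambda_ed$. For every user of every admissible network, $w_i\ge\lambda_e/\lambda_s$ and
\begin{align}
F_i&\le e^{2\epsilon_i}\,\Phi(b,w_i)+(1+x_i)\epsilon_i,\label{eq:convA}\\
F_i&\le e^{\epsilon_i}\,\frac{1+x_i}{1+x_i+b}.\label{eq:convB}
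\end{align}
\end{proposition}
\begin{proof}
Let $m=\E[\Delta-d\mid\Delta>d]$. The source transmits at rate at most $\lambda_s$, so $m\ge1/\lambda_s$. Also $\E\Delta\ge\PP(\Delta>d)(d+m)\ge e^{-\epsilon_i}(d+m)$. Hence $\lambda_e/\lambda_s\le\lambda_em\le w_i$.

Let $U(t)=\E(\Delta-d-t)^+$, so that $U(0)\le m$. For $t\ge0$, Lemma~\ref{lem:shift} gives
\begin{align*}
-\frac{U'(t)}{U(t)}=\frac{1}{\E[\Delta-d-t\mid\Delta>d+t]}\ge\frac1m,
\end{align*}
and so $U(t)\le me^{-t/m}$. For $t<0$ we have $U(t)\le m-t$. In both cases $U(t)\le\E(m\xi_1-t)^+$. Take $c=d/q=d+\theta d$, substitute $t=\theta d-\xi_2/\lambda_e$, and average over $\xi_2$. This gives
\begin{align*}
\lambda_e\E(Z-c)^+\le(1+\lambda_em)\,\Phi(b,\lambda_em)\le(1+\lambda_em)\,\Phi(b,w_i).
\end{align*}
On the other hand, Lemma~\ref{lem:lag} gives $\PP(\hat\Delta\le c)\le\epsilon_i$ and
\begin{align*}
\lambda_e\E(\hat Z-c)^+\ge e^{-\epsilon_i}\lambda_e\E(Z-d)^+\ge e^{-\epsilon_i}\PP(\Delta>d)(1+\lambda_em)\ge e^{-2\epsilon_i}(1+\lambda_em).
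\end{align*}
Substituting in \eqref{eq:key} proves \eqref{eq:convA}. For \eqref{eq:convB}, use \eqref{eq:key} with $c=0$, which reads $F_i\le\E Z/\E\hat Z$. Integrating \eqref{eq:lag} over $t>-\theta d$ gives $\E\hat Z\ge e^{-\epsilon_i}(\E Z+\theta d)$, and $\lambda_e\E Z=1+x_i$.
\end{proof}

\subsection{Cliques}\label{sec:clique}

A \emph{clique of size $k\ge2$ with source rate $\mu>0$} is a set of $k$ users that have no links to or from other users, gossip with each other at rate $\lambda/(k-1)$ per link, and each receive from the source at rate $\mu/k$.

\begin{lemma}\label{lem:clique}
Let $D_k=\frac{k-1}{k\lambda}\sum_{j=1}^{k-1}\frac1j\le\frac{1+\ln k}{\lambda}$. Every user of such a clique satisfies
\begin{align*}
\E\int_0^\infty(\mu-\rho)=\mu D_k,\qquad x_i\le\frac{\lambda_e}{\mu}+\lambda_eD_k,\qquad F_i\ge e^{-\theta\mu D_k}.
\end{align*}
\end{lemma}
\begin{proof}
The set $B_s\cap\N$ has size $j<k$ for an expected time $(k-1)/(\lambda j(k-j))$, during which $\mu-\rho=\mu(k-j)/k$. Summing over $j$ gives the identity. By time scaling, $\E\int_0^\infty(\mu-\hat\rho)=\mu D_k/q$, and so $\E\int_0^\infty(\rho-\hat\rho)=\theta\mu D_k$. Next,
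\begin{align*}
1=\int_0^\infty\rho(t)e^{-\int_0^t\rho}\,dt\ge\mu\int_0^\infty e^{-\int_0^t\rho}\,dt-\int_0^\infty(\mu-\rho).
\end{align*}
Taking expectations gives $\E\Delta\le1/\mu+D_k$. Finally, $\Delta=\hat\Delta$ implies $Z=\hat Z$. Given the transmissions between users, the probability of $\Delta=\hat\Delta$ is
\begin{align*}
\int_0^\infty\hat\rho(t)e^{-\int_0^t\rho}\,dt\ge e^{-\int_0^\infty(\rho-\hat\rho)}\int_0^\infty\hat\rho(t)e^{-\int_0^t\hat\rho}\,dt=e^{-\int_0^\infty(\rho-\hat\rho)}.
\end{align*}
Jensen's inequality gives the bound on $F_i$.
\end{proof}

\section{Analysis and Numerical Values}\label{sec:analysis}

We now show that the bounds of Section~\ref{sec:deriv} meet as $n\to\infty$. Let $F_n^*(x)$ be the supremum of $F$ over admissible networks of $n$ users with $\bar x\le x$. The function $f$ in \eqref{eq:f} is continuous, increasing and concave. Indeed, $e^{-\theta/(a-1)}$ is concave for $a\ge1+\theta/2$, and the linear piece is its tangent at $a=1+\theta$. Since $ue^{-u}\le1/e$ for all $u>0$, we also have $e^{-\theta/(a-1)}\le f(a)$ for all $a>1$.

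\begin{theorem}\label{thm:main}
Fix $p\in(0,1)$ and $\lambda_e,\lambda_s,\lambda>0$. Let $x=x(n)$ satisfy $1\le x=o(n)$, and let $a=a(n)$ and $f$ be as in \eqref{eq:f}.
\begin{enumerate}
\item If $\limsup a<1$, then for large $n$ no admissible network has $\bar x\le x$.
\item If $a\to1$, then every sequence of admissible networks with $\bar x\le x$ has $F\to0$.
\item If $\liminf a>1$, then
\begin{align*}
1-F_n^*(x)=(1+o(1))\big(1-f(a)\big).
\end{align*}
This is attained by disjoint unions of cliques in which the source sends to every user at rate $\lambda_s/n$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $L=\ln(n/x)\to\infty$ and $x_{\rm g}=\lambda_eL/\lambda$, so that $a=x/x_{\rm g}$. By passing to subsequences, we may assume that $a\to a_\infty\in[0,\infty]$.

\emph{Converse.} Take an admissible network with $\bar x\le x$, and apply Proposition~\ref{prop:converse} with $d=(L-3\ln L)/\lambda$. Then $\lambda_ed\sim x_{\rm g}$ and $b\sim\theta x_{\rm g}$. By \eqref{eq:eps}, the average of the $\epsilon_i$ is at most $\lambda_s/(q\lambda xL^3)$. Let
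\begin{align*}
I=\Big\{i\in\N:\ \epsilon_i\le\frac1{xL^2},\ \ x_i\le xL\Big\}.
\end{align*}
Markov's inequality gives $|I|=(1-O(1/L))n$. Uniformly over $i\in I$, we have $(1+x_i)\epsilon_i=O(1/L)$.

Suppose first that $a_\infty<\infty$. Define
\begin{align*}
y_i=1+\frac{1+w_i}{\lambda_ed}=\frac{1+e^{\epsilon_i}x_i}{\lambda_ed}.
\end{align*}
Each $y_i$ exceeds $1$, and their average over $I$ is at most $a_\infty+o(1)$. Hence $a_\infty\ge1$, which proves the first claim. By \eqref{eq:convA} and \eqref{eq:phibound}, uniformly over $i\in I$,
\begin{align}\label{eq:node}
F_i\le e^{-\theta/(y_i-1)}+o(1)\le f(y_i)+o(1).
\end{align}
Jensen's inequality gives $F\le f(a_\infty)+o(1)$. Since $f(1)=0$, this proves the second claim. Since $f(a_\infty)<1$, it also gives $1-F\ge(1-o(1))(1-f(a))$ when $a_\infty>1$.

Suppose next that $a_\infty=\infty$. For $i\in I$ and large $n$, \eqref{eq:convB} gives $1-F_i\ge b/(1+x_i+b)-2\epsilon_i$. The first term is convex and decreasing in $x_i$, so
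\begin{align*}
1-F\ge\frac{|I|}{n}\cdot\frac{b}{1+b+nx/|I|}-\frac{2}{xL^2}=(1-o(1))\frac{\theta}{a}=(1-o(1))(1-f(a)).
\end{align*}

\emph{Achievability.} Let $a_\infty>1$, so that $x\to\infty$, and let the source send to every user at rate $\lambda_s/n$. Given $w=\Theta(x)$, the number $\lambda_en/(\lambda_sw)$ tends to infinity and is $o(n)$. Thus any set of $\Theta(n)$ users can be partitioned into cliques whose sizes are $k=(1+o(1))\lambda_en/(\lambda_sw)$. These cliques have $\mu=(1+o(1))\lambda_e/w$ and $\ln k=L+O(1)$. By Lemma~\ref{lem:clique}, their users satisfy
\begin{align}\label{eq:ach}
x_i\le(1+o(1))(x_{\rm g}+w),\qquad F_i\ge\exp\big(-(1+o(1))\,\theta x_{\rm g}/w\big).
\end{align}
Fix $\eta\in(0,1)$.

If $a_\infty\ge1+\theta$, put all users in such cliques with $w=(1-\eta)(x-x_{\rm g})$. Then $\bar x\le x$ for large $n$. Using $1-e^{-ru}\le r(1-e^{-u})$ for $r\ge1$ and $u\ge0$, we get $1-F\le\frac{1+o(1)}{1-\eta}(1-f(a))$.

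If $1<a_\infty<1+\theta$, let $\alpha=(1-\eta)(a_\infty-1)/\theta\in(0,1)$. Put $\lfloor\alpha n\rfloor$ users in such cliques with $w=\theta x_{\rm g}$, and put the others in a single clique. Here $x=O(\ln n)$, so $L\sim\ln n$, and Lemma~\ref{lem:clique} gives $x_i\le(1+o(1))x_{\rm g}$ in the large clique. By \eqref{eq:ach}, $\bar x\le(1+\alpha\theta+o(1))x_{\rm g}\le x$ for large $n$, and $F\ge\alpha/e-o(1)=(1-\eta)f(a_\infty)-o(1)$.

In both cases, letting $\eta\to0$ sufficiently slowly completes the proof.
\end{proof}

The fully connected network of \cite{KU} has $\bar x\le\frac{\lambda_e}{\lambda}\ln n+O(1)$ by Lemma~\ref{lem:clique}, so the second claim applies to it. The decline of $F$ with $n$ observed in \cite{KU} therefore continues to zero, and no admissible network with the same leading-order age avoids this. More generally, $a$ stays bounded when $x=O(\ln n)$, so a logarithmic version age always leaves a positive fraction of the users misinformed. When $x/\ln n\to\infty$, we have $1-f(a)\sim\theta/a$, which is \eqref{eq:law}.

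The two pieces of $f$ correspond to different designs. For $a\ge1+\theta$, all users can be treated alike. For $1<a<1+\theta$, the construction gives a truth probability of $1/e$ to some users and keeps the others as fresh as possible. Unequal treatment is necessary in this range: if every user has $x_i\le x$, then \eqref{eq:node} gives $F\le e^{-\theta/(a-1)}+o(1)$, and $e^{-\theta/(a-1)}<f(a)$.

Inverting $f$ gives the price of a fixed truthful fraction $F\in(0,1)$. The least version age is multiplied by $1+e\theta F$ if $F\le1/e$, and by $1+\theta/\ln(1/F)$ if $F\ge1/e$. This factor does not depend on $\lambda_e$, $\lambda_s$ or $\lambda$. Table~\ref{tab:price} lists some of these limiting values.

\begin{table}[h]
\centering
\caption{Least average version age for a truthful fraction $F$ as $n\to\infty$, in units of $(\lambda_e/\lambda)\ln n$.}
\label{tab:price}
\begin{tabular}{c|cccc}
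 & $F=0.25$ & $F=0.5$ & $F=0.9$ & $F=0.99$\\ \hline
$p=0.1$ & 1.08 & 1.16 & 2.05 & 12.1\\
$p=0.5$ & 1.68 & 2.44 & 10.5 & 100.5\\
$p=0.9$ & 7.12 & 14.0 & 86.4 & 896.5
\end{tabular}
\end{table}

Next, we turn to the observation of \cite{KU} that very fast gossip reduces misinformation. A gossip rate of order $\ln n$ makes a constant version age possible. We impose the age bound on each user, and find that \eqref{eq:convA} is again sharp.

\begin{theorem}\label{thm:fast}
Fix $p\in(0,1)$ and $\lambda_e,\lambda_s,\beta,x>0$. Let $\lambda=\beta\ln n$ and $x_{\rm g}=\lambda_e/\beta$, and consider the admissible networks in which $x_i\le x$ for every user $i$. If $x<x_{\rm g}+\lambda_e/\lambda_s$, there are none for large $n$. If $x>x_{\rm g}+\lambda_e/\lambda_s$, the supremum of $F$ over them converges to
\begin{align*}
\Phi(\theta x_{\rm g},\,x-x_{\rm g}),
\end{align*}
with $\Phi$ as in \eqref{eq:phi}. This limit is approached by fully connected networks in which the source uses only part of its budget.
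\end{theorem}
\begin{proof}
Take $d=1/\beta$, so that $e^{\lambda d}=n$ and $b=\theta x_{\rm g}$. By \eqref{eq:eps}, the average of the $\epsilon_i$ is at most $\lambda_s/(q\lambda)$. Thus all but $o(n)$ users have $\epsilon_i\le\lambda^{-1/2}$. For these users, Proposition~\ref{prop:converse} gives $\lambda_e/\lambda_s\le w_i\le x-x_{\rm g}+o(1)$ and $F_i\le\Phi(b,x-x_{\rm g})+o(1)$. This proves the infeasibility claim and the upper bound.

For the lower bound, fix $w\in[\lambda_e/\lambda_s,\,x-x_{\rm g})$ and take one clique of size $n$ with source rate $\mu=\lambda_e/w\le\lambda_s$. By Lemma~\ref{lem:clique}, $x_i\le w+x_{\rm g}+o(1)\le x$ for large $n$. By symmetry and \eqref{eq:eps}, and then by Lemma~\ref{lem:clique},
\begin{align*}
\E\int_0^d\rho\le\frac{\lambda_s}{\lambda},\qquad \E\int_d^\infty(\mu-\rho)=\mu(D_n-d)+\E\int_0^d\rho\le\frac{2\lambda_s}{\lambda}.
\end{align*}
The first quantity is the expected number of source transmissions at times $s<d$ whose receiver is in $B_s$. The second is the expected number at times $s>d$ whose receiver is not in $B_s$. Hence, with probability $1-o(1)$, $\Delta$ is the time of the first source transmission after $d$. By time scaling, with probability $1-o(1)$, $\hat\Delta$ is the time of the first source transmission after $d/q$.

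Measure time from $d$ in units of $1/\lambda_e$, so that $d/q$ becomes $b$. The first source transmission is at $w\xi_1$, and the next point on $(\star,0)$ is at $w\xi_1+\xi_2$. Outside an event of probability $o(1)$, there are three cases. If $w\xi_1>b$, then $Z=\hat Z$. If $w\xi_1+\xi_2<b$, then $Z\ne\hat Z$. Otherwise $Z=\hat Z$ exactly when, after $b$, a source transmission comes before the next point on $(\star,0)$. This has conditional probability $\mu/(\mu+\lambda_e)=1/(1+w)$. Therefore, by \eqref{eq:phi},
\begin{align*}
F\to e^{-b/w}+\frac{Q(b,w)-e^{-b/w}}{1+w}=\Phi(b,w).
\end{align*}
Letting $w\uparrow x-x_{\rm g}$ completes the proof.
\end{proof}

Finally, both converses rely on time-invariant Poisson rates and on the reset protocol of \cite{KU}. They do not cover synchronized schedules, rates that depend on the stored version, or users that hold several versions at once. Within the budgets \eqref{eq:budget}, any leading-order improvement on these limits requires a change of protocol, since no choice of topology or rates provides one.

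\end{document}
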